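# The Fine-Grained Complexity of Changing Defeasible Logic Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Defeasible Logic a superiority relation settles conflicts among rules, and one may try to overturn a conclusion by editing this relation alone. Governatori, Olivieri, Scannapieco and Cristani proved that deciding whether this can be done is NP-complete. We sharpen their theorem in three ways, for propositional theories made of facts and defeasible rules.

First, for all bounds on the size of antecedents, the number of rules per literal and the number of occurrences per literal, we classify contraction, revision and expansion as polynomial or NP-complete.

Second, we measure running time by the number $k$ of contested atoms. If $\gamma\in[0,1]$ is the exponent of circuit satisfiability, the optimal base of the exponential is exactly $2^\gamma$ for revision and expansion, and exactly $3^\gamma$ for contraction. These equalities need no complexity hypothesis.

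Third, when preferences relate only conflicting rules, we compute a change with the fewest edits. Up to polynomial factors this takes time $3^k$ on acyclic theories, where the optimal base is again $3^\gamma$, and $2^{O(k\log k)}$ in general. A single-exponential algorithm for the general case would detect $K$-cliques in $n$-vertex graphs in time $2^{O(K^2)}n^{O(K/\log K)}$.

## 1 Introduction

People who accept the same evidence and the same rules may still disagree, because they rank the rules differently. A party who dislikes an outcome can therefore ask whether another ranking gives a better one, and how far that ranking must be from the current one.

Governatori, Olivieri, Scannapieco and Cristani [1] formalised the first question in Defeasible Logic. They distinguished three canonical cases, corresponding to contraction, revision and expansion. Their main theorem states that changing the status of a literal through the superiority relation is NP-complete (see also [2,3]). The reduction in [1] concerns contraction, and puts no bound on the number of rules for a literal. Minimal change is left there as further work.

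NP-completeness does not tell us which theories are hard, nor whether the canonical cases are equally hard. We first locate the boundary of NP-completeness for each case. Contraction is already hard when every rule has at most one antecedent, every literal has at most two rules, and no literal is used twice as an antecedent. Revision and expansion are polynomial on that class.

We then study running time in terms of the number $k$ of *contested* atoms, those that the facts leave open and that have rules on both sides. Table 1 summarises the results. Here $\gamma$ is the infimum of the $c$ for which satisfiability of circuits with $N$ inputs and size $m$ is decidable in time $2^{cN}m^{O(1)}$. Its value is unknown, but the table holds whatever it is. In particular, a base 2 or 3 in the table can be lowered if and only if $\gamma<1$.

| Problem | Algorithm | Optimal base |
|---|---|---|
| Revision, expansion | $2^k$ | $2^\gamma$ |
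| Contraction | $3^k$ | $3^\gamma$ |
| Fewest edits, acyclic theories | $3^k$ | $3^\gamma$ |
| Fewest edits, all theories | $2^{O(k\log k)}$ | none, unless $K$-Clique is solvable in time $2^{O(K^2)}n^{O(K/\log K)}$ |

**Table 1.** Running times up to polynomial factors. The last two rows hold for each canonical case, with preferences only between conflicting rules.

Section 2 motivates the questions and Section 3 recalls the logic. Section 4 studies the existence of a change, and Section 5 its cost. Section 6 discusses earlier work, and Section 7 lists open problems.

## 2 Ties and Costs in Legal Reasoning

A conflict between two norms can end in three ways: the first prevails, the second prevails, or the matter stays unresolved. The third outcome can be indispensable.

*Example 1.* One norm classifies a courier as an employee ($a$) and another denies it. Under either classification a levy is due ($p$):
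$$\Rightarrow a,\qquad \Rightarrow\neg a,\qquad a\Rightarrow p,\qquad \neg a\Rightarrow p.$$
The only way to refute $p$ is to prefer neither of the first two rules.

We shall see that a party who wants to prove a claim never needs a tie. This explains the bases 2 and 3. However, every preference that is added or withdrawn has to be argued for. Once these edits are counted, ties matter to both parties, since leaving a tie in place is free. If the norms refer to each other circularly, the order in which conflicts are settled matters too.

## 3 Defeasible Logic

A *theory* $D=(F,R,>)$ has a finite consistent set $F$ of literals (the facts), a finite set $R$ of labelled rules $r:A(r)\Rightarrow C(r)$, and an acyclic superiority relation $>$ on $R$, which need not be transitive. As in [1], there are no strict rules or defeaters, and different labels may carry identical rules. We write $\sim q$ for the complement of $q$, $R[q]$ for the set of rules with head $q$, and $|D|$ for the size of $D$. Logarithms are binary.

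We require that $>$ relates only rules with complementary heads. Other pairs never enter a proof, so this loses nothing in Section 4. In Section 5 it is an assumption.

Let $S$ be a set of tagged literals $+\partial q$ ($q$ is proved) and $-\partial q$ ($q$ is refuted). Relative to $S$, a rule is *applicable* if all its antecedents are proved, *discarded* if one of them is refuted, and *alive* if it is not discarded.

- $S$ *justifies* $+\partial q$ if $q\in F$, or if all of the following hold: $\sim q\notin F$; some rule for $q$ is applicable; every alive rule for $\sim q$ is inferior to an applicable rule for $q$.
- $S$ *justifies* $-\partial q$ if $q\notin F$ and one of the following holds: $\sim q\in F$; no rule for $q$ is alive; some applicable rule for $\sim q$ is inferior to no alive rule for $q$.

A *proof* is a sequence of tagged literals, each justified by the set of its predecessors. Its lines are *conclusions*, written $D\vdash\pm\partial q$. These are the standard conditions [4] specialised to our theories. Justification persists when $S$ grows, so all conclusions can be computed in polynomial time.

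The *dependency graph* has an arc from the atom of each antecedent of a rule to the atom of its head. A theory is *acyclic* if this graph is. The following properties are known [4,5], and we include the short argument.

**Proposition 1.** *(i) No literal is both proved and refuted. (ii) No two complementary literals are both proved. (iii) If $D$ is acyclic, then for every topological order there is a proof that visits the atoms in that order and tags first $x$ and then $\neg x$ at each atom $x$.*

*Proof.* (i) Take a shortest proof containing both tags of some $q$, and let $S$ consist of all its lines but the last. Then $S$ justifies both tags, and every applicable rule is alive. The two conditions now contradict each other.

(ii) If $q$ and $\sim q$ were both proved, neither could be a fact. Relative to the set of all conclusions, both would have applicable rules, and by (i) each of these rules would be inferior to another of them. This gives a cycle in $>$.

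(iii) Once all earlier atoms are tagged, a rule for $x$ or $\neg x$ is applicable iff it is alive. The two conditions are then complementary, so one of them holds. ∎

**Definition 2.** An atom $x$ is *contested* if $R[x]$ and $R[\neg x]$ are both non-empty and neither $x$ nor $\neg x$ is a fact. The number of contested atoms is denoted by $k$.

For a literal over an uncontested atom, justification does not depend on $>$.

## 4 Changing defeasible preferences

We start by stating the canonical cases as decision problems.

**Definition 3.** An instance consists of a theory $D=(F,R,>)$ and a literal $p$.

1. In *contraction*, $D\vdash+\partial p$ and the goal is $-\partial p$.
2. In *revision*, $D\vdash+\partial{\sim}p$ and the goal is $+\partial p$.
3. In *expansion*, $D\vdash-\partial p$, $D\vdash-\partial{\sim}p$ and the goal is $+\partial p$.

A superiority relation $>'$ is *successful* if the goal is a conclusion of $(F,R,>')$. Each problem asks whether a successful relation exists. The *cost* of $>'$ is the size of its symmetric difference with $>$. The *budgeted* problems ask for a successful relation of cost at most a given integer $B$.

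The next lemma lets one construction serve several cases.

**Lemma 4.** *Consider an expansion instance in which $p$ is an atom, $\neg p$ has no rule, and neither $p$ nor $\neg p$ is an antecedent.*

1. *Adding $\Rightarrow\neg p$ gives an equivalent revision instance, whose minimum cost is larger by one.*
2. *Adding $\Rightarrow p'$ and $p\Rightarrow\neg p'$, with $p'$ fresh, gives an equivalent contraction instance for $p'$ with the same minimum cost.*

*Both steps preserve acyclicity and increase $k$ by at most one.*

*Proof.* Initially all rules for $p$ are discarded, so $\neg p$, respectively $p'$, is proved. In (1), proving $p$ requires exactly one more pair, placing an applicable rule for $p$ above the new rule. In (2), $-\partial p'$ requires $+\partial p$, and follows from it when the new rules are left unrelated. ∎

### 4.1 Canonical superiority relations

For a consistent set $T$ of literals, let
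$$>_T\;=\;\{(r,s): r\in R[q],\ s\in R[\sim q],\ q\in T\}.$$
This relation has no path of length two, so it is acyclic.

A *chain* is a sequence of distinct literals, each of which is a fact or the head of a rule whose antecedents occur earlier. It is *consistent* if its union with $F$ contains no complementary pair.

**Proposition 5.**

1. *The literals proved in a proof, in order of first appearance, form a consistent chain.*
2. *If a consistent set $T$ contains every literal of a consistent chain whose atom is contested, then the whole chain is proved under $>_T$.*
3. *Let $T$ be the set of literals over contested atoms that are proved under $>'$. Every proof under $>'$ is a proof under $>_T$.*

*Proof.* (1) This follows from the condition for $+\partial$ and Proposition 1(ii), since all facts are provable.

(2) Proceed along the chain. A member $q\notin F$ has an applicable rule, and $\sim q\notin F$. Either $\sim q$ has no rules, or $q\in T$ and the applicable rule is superior to all of them.

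(3) Only lines about contested atoms need checking. For a line $+\partial q$ we have $q\in T$, so an applicable rule for $q$ is superior to every opposing rule. For a line $-\partial q$ we have $q\notin T$ by Proposition 1(i). No rule for $q$ is then superior to any rule, so the line remains justified. ∎

**Corollary 6.** *Contraction is decidable in time $3^k|D|^{O(1)}$. Revision and expansion are decidable in time $2^k|D|^{O(1)}$, and succeed iff $p$ lies on a consistent chain.*

*Proof.* For contraction, try $>_T$ for the $3^k$ consistent sets $T$ of literals over contested atoms. For a positive goal, the $2^k$ maximal such sets suffice. ∎

The idea of promoting the rules of a chain comes from [1, Proposition 9]. That proposition assumes only that $p$ is supported and "$\partial$-reachable", which does not guarantee a consistent chain.

*Example 2.* Take $\Rightarrow a$, $\Rightarrow\neg a$, $\Rightarrow b$ and $\Rightarrow\neg b$. For each pair $(\ell,\ell')\in\{a,\neg a\}\times\{b,\neg b\}$ take a new atom $c$ with rules $\ell\Rightarrow c$ and $\ell'\Rightarrow c$. Let the only rule for $p$ have these four atoms as antecedents. Each of them depends only on itself in the sense of [1], so $p$ is supported and $\partial$-reachable. Yet no consistent chain contains $p$.

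### 4.2 The boundary of NP-completeness

For $w,h,o\in\{1,2,\dots,\infty\}$, let $\mathcal D(w,h,o)$ be the class of theories in which every rule has at most $w$ antecedents, every literal is the head of at most $h$ rules, and every literal is an antecedent of at most $o$ rules.

**Theorem 7.** *On $\mathcal D(w,h,o)$, contraction is NP-complete if $h\ge2$. Revision and expansion are NP-complete if $h\ge2$ and $\max(w,o)\ge2$. All remaining cases are polynomial.*

*Proof.* For membership in NP, guess the relation and compute the conclusions.

*Polynomial cases.* Let $h=1$. For a set $Y$ of literals, let $\mathrm{Anc}(Y)$ be the least superset of $Y$ that contains the antecedents of the rule, if there is one, of each of its members outside $F$. Any chain containing $Y$ contains $\mathrm{Anc}(Y)$, and its restriction to $\mathrm{Anc}(Y)$ is again a chain. Forward chaining therefore decides whether $Y$ lies on a consistent chain, and whether such a chain can avoid a given literal. This settles revision and expansion.

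For contraction, $\mathrm{Anc}(\{p\})$ lies on a consistent chain because $D\vdash+\partial p$. We claim that contraction succeeds iff there are $q\in\mathrm{Anc}(\{p\})\setminus F$ and $s\in R[\sim q]$ such that $A(s)$ lies on a consistent chain avoiding $q$.

Given a proof of $-\partial p$, take its first line $-\partial q$ with $q\in\mathrm{Anc}(\{p\})$. Neither $q$ nor $\sim q$ is a fact, and the rule for $q$ is still alive. So some $s\in R[\sim q]$ is applicable, and the positive lines give the required chain. Conversely, let $T$ be such a chain. Under $>_T$ the rule $s$ is applicable and inferior to no rule, so $q$ is refuted. A sequence of literals leads from $q$ to $p$, each being an antecedent of the only rule for the next, and none being a fact. Hence $p$ is refuted.

Now let $w=o=1$, with a positive goal. A chain containing $p$ can be thinned to a path that starts at a fact or at the head of a rule without antecedents, and follows one rule at each step. Since $o=1$, the start determines the path. We try every start.

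*Hardness.* Let $\Gamma$ be a CNF formula with $m$ clauses, each having three literal occurrences. For each unordered pair of complementary occurrences take a new atom, and assign its positive literal to one occurrence and its negative literal to the other. If $\ell_1,\dots,\ell_t$ are assigned to the occurrence $u$, introduce the path
$$\Rightarrow\ell_1,\quad \ell_1\Rightarrow\ell_2,\quad\dots,\quad \ell_t\Rightarrow d_u,$$
which is just $\Rightarrow d_u$ if $t=0$. For the $i$-th clause, with occurrences $u,v,v'$, add
$$d_u\Rightarrow c_i',\qquad d_v\Rightarrow c_i',\qquad c_i'\Rightarrow c_i,\qquad d_{v'}\Rightarrow c_i.$$
A consistent chain containing all the $c_i$ exists iff one occurrence per clause can be chosen with no two complementary, that is, iff $\Gamma$ is satisfiable. We complete these rules in three ways, always with $F=\emptyset$.

For contraction on $\mathcal D(1,2,1)$, add $\Rightarrow a_i$, $c_i\Rightarrow\neg a_i$ and $a_i\Rightarrow p_i$ for all $i$, and $p_{i-1}\Rightarrow p_i$ for $i\ge2$. Initially the rule for $a_1$ is superior to its opponent, so $p_m$ is proved. Refuting $p_m$ requires refuting every $a_i$, and hence proving every $c_i$. Conversely, if $T$ is a consistent chain of the common rules containing all the $c_i$, then $>_T$ refutes $p_m$.

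For expansion on $\mathcal D(2,2,1)$, add $\Rightarrow p_0$, $\Rightarrow\neg p_0$ and $p_{i-1},c_i\Rightarrow p_i$ for all $i$. The target is $p_m$.

For expansion on $\mathcal D(1,2,2)$, add $\Rightarrow c_0$, $\Rightarrow\neg c_0$ and $c_{i-1}\Rightarrow b_i$ for all $i$. Give the first rules of the three paths of clause $i$ the antecedents $c_{i-1}$, $b_i$ and $b_i$ respectively. The target is $c_m$.

In the last two theories the empty relation refutes the target, and the target lies on a consistent chain iff $\Gamma$ is satisfiable. Lemma 4(1) gives hardness of revision on the same classes. ∎

### 4.3 The exact exponents

We now compare the algorithms of Corollary 6 with the best possible ones.

**Definition 8.** The *base* of a problem is the infimum of the $\beta\ge1$ for which it is decidable in time $\beta^k|D|^{O(1)}$. The number $\gamma$ is the infimum of the $c\ge0$ for which satisfiability of Boolean circuits with $N$ inputs and size $m$ is decidable in time $2^{cN}m^{O(1)}$. Algorithms are deterministic, and the degrees of the polynomials may depend on $\beta$ and $c$.

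We identify an input of a circuit with its set of true variables. A *monotone* circuit has only AND and OR gates, and gates without arguments serve as constants. Its *dual* is obtained by exchanging AND and OR. The function $\mathrm{th}_j$, "at least $j$ variables are true", has monotone circuits of polynomial size by dynamic programming. The next lemma is due to Berkowitz [6].

**Lemma 9.** *From a circuit $\psi$ and an integer $j$ one can construct in polynomial time a monotone circuit $\psi_j$ that is false on sets of size less than $j$, agrees with $\psi$ on sets of size $j$, and is true on larger sets.*

*Proof.* Push negations to the inputs, at most doubling the number of gates. Replace each negated variable by "at least $j$ of the other variables are true". The result $\psi'$ agrees with $\psi$ on sets of size $j$. Take $(\psi'\wedge\mathrm{th}_j)\vee\mathrm{th}_{j+1}$. ∎

A monotone circuit $\varphi$ whose variables are literals can be written as rules. Every gate gets a fresh atom. An AND gate has one rule, with all its arguments as antecedents. An OR gate has one rule for each argument. We denote the output atom by $\langle\varphi\rangle$, and whenever we use it these rules are understood to be present. The gate atoms are uncontested.

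**Lemma 10.** *Under any superiority relation, $\langle\varphi\rangle$ is proved iff the proved input literals satisfy $\varphi$. It is refuted iff the refuted input literals satisfy the dual of $\varphi$. In a proof, a line about $\langle\varphi\rangle$ is preceded by lines for such a satisfying set.*

*Proof.* An AND atom is proved when all its arguments are proved, and refuted when one is refuted. An OR atom is proved when one argument is proved, and refuted when all are refuted. No other justification is available. The claim follows by induction on the gates. ∎

**Theorem 11.** *Revision and expansion have base $2^\gamma$, and contraction has base $3^\gamma$. The same holds on acyclic theories with no facts and an empty initial superiority relation.*

*Proof.* Let $\beta=3$ for contraction and $\beta=2$ otherwise. Corollary 6 tests $\beta^k$ candidates, each in polynomial time given its index. The standard simulation of algorithms by circuits turns this test, in polynomial time, into a circuit with $\lceil k\log\beta\rceil$ inputs that is satisfiable iff some candidate succeeds. So the base is at most $\beta^\gamma$.

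For the converse, we reduce a circuit $C$ with $N\ge1$ inputs to polynomially many instances with $k\le N/\log\beta+O(1)$. An algorithm with base $\beta'$ then gives $\gamma\le\log\beta'/\log\beta$, that is, $\beta'\ge\beta^\gamma$.

Every instance contains the rules $\Rightarrow x_i$ and $\Rightarrow\neg x_i$ for $1\le i\le d$, with $d$ specified below. Call their heads *code literals*. Any relation proves a consistent set of code literals. For every such set $T$, the code literals proved under $>_T$ are exactly those in $T$.

*Expansion and revision.* Let $d=N$. Let $\psi$ be a circuit over the $2d$ code literals that evaluates $C$ on the positive ones. Add $\langle\psi_d\rangle\Rightarrow p$. A consistent set satisfies $\psi_d$ iff it is a complete assignment satisfying $C$. So $p$ is provable under some relation iff $C$ is satisfiable. Under the empty relation $p$ is not proved, and so it is refuted by Proposition 1(iii). Lemma 4(1) covers revision.

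*Contraction.* Let $d=\lceil N/\log3\rceil$. Read a consistent set $T$ as a ternary number, whose $i$-th digit is 1 if $x_i\in T$, 2 if $\neg x_i\in T$, and 0 otherwise. Its residue modulo $2^N$ is an input of $C$, and every input arises in this way. Let $\psi$ be a circuit that, on consistent $T$, evaluates $C$ on that input. We test $T=\emptyset$ directly. For each $j\in\{1,\dots,d\}$ we build an instance with the further rules
$$\Rightarrow u,\qquad \langle\mathrm{th}_j\rangle\Rightarrow\neg u,\qquad u\Rightarrow p,\qquad \langle(\neg\psi)_j\rangle\Rightarrow p.$$
It has $k=d+1$, and the empty relation proves $u$ and $p$.

Suppose a relation refutes $p$, and let $T$ be the set of code literals it proves. Both rules for $p$ are discarded. Refuting $u$ requires proving $\langle\mathrm{th}_j\rangle$, so $|T|\ge j$. Since $T$ does not satisfy $(\neg\psi)_j$, we get $|T|=j$, and $T$ satisfies $\psi$. Conversely, for any such consistent $T$, the relation $>_T$ refutes $u$ and $\langle(\neg\psi)_j\rangle$, and hence $p$. So $C$ is satisfiable iff the direct test or one of the $d$ instances succeeds. ∎

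Call a running time *subexponential in $k$* if it is at most $2^{k/\iota(k)}$ times a polynomial in the input size, for some computable, non-decreasing, unbounded $\iota$. Circuit satisfiability is subexponential in the number of inputs iff $\mathrm{FPT}=\mathrm{W[P]}$ [7; 8, Chapter 3]. The reductions above change the parameter linearly in both directions, which gives the following.

**Corollary 12.** *Each of contraction, revision and expansion is decidable in time subexponential in $k$ iff $\mathrm{FPT}=\mathrm{W[P]}$.*

## 5 Minimal change analysis

The relations $>_T$ may be far from the given one. Trying all relations is too slow, since a single atom can have exponentially many of them.

### 5.1 Computing a cheapest change

We first find the cheapest way to win one conflict. The difficulty is that new pairs may close cycles. Let $\emptyset\ne P\subseteq R[q]$ and $Q\subseteq R[\sim q]$. We say that $P$ *covers* $Q$ if every rule in $Q$ is inferior to a rule in $P$. Paths go from superior to inferior rules.

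**Lemma 13.**

1. *If $P$ covers $Q$ under an acyclic relation, then some $t\in P$ is not reachable from $Q$.*
2. *Given $>$, a cheapest superiority relation under which $P$ covers $Q$ can be computed in polynomial time. It can be chosen to add only pairs from $P\times Q$.*

*Proof.* (1) The first member of $P\cup Q$ in a topological order belongs to $P$ and is not reachable from $Q$.

(2) Let $U$ be the set of rules in $Q$ that are inferior to no rule of $P$ under $>$. For $t\in P$, let $Z_t$ be a smallest set of pairs of $>$ whose deletion leaves no path from $Q$ to $t$. This is a minimum cut. Any solution adds a pair entering each member of $U$, and by (1) deletes such a cut for some $t$. So it costs at least $|U|+\min_t|Z_t|$.

Choose $t$ attaining the minimum, delete $Z_t$, and add $(t,s)$ for all $s\in U$. No pair of $Z_t$ enters $Q$: every path from $Q$ to $t$ has a final segment that starts in $Q$ and never enters it again, so such a pair would be redundant. Hence $P$ now covers $Q$. A simple cycle would consist of one new pair $(t,s)$ and a surviving path from $s$ to $t$, and there is no such path. ∎

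**Theorem 14.** *In each canonical case, one can compute a successful relation of minimum cost, or report that none exists, in time $2^{O(k\log k)}|D|^{O(1)}$. On acyclic theories the time is $3^k|D|^{O(1)}$.*

*Proof.* A *plan* is a sequence $\lambda_1,\dots,\lambda_m$ of tagged literals over contested atoms, in which no literal occurs twice and no two complementary literals are both tagged $+\partial$. There are at most $(4k+1)^{2k}$ plans. For $0\le i\le m$, let $S_i$ be the closure of $\{\lambda_1,\dots,\lambda_i\}$ under justified lines about uncontested atoms. These sets do not depend on the superiority relation. A relation *realises* the plan if, under it, $S_{i-1}$ justifies $\lambda_i$ for every $i$.

A relation is successful iff it realises a plan with the goal in $S_m$. Indeed, if it realises a plan, all members of $S_m$ are conclusions. Conversely, take a proof containing the goal, and list the first occurrences of its lines about contested atoms. This is a plan by Proposition 1. All lines before $\lambda_i$ belong to $S_{i-1}$, so the plan is realised, and all lines belong to $S_m$.

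On acyclic theories we fix a topological order and use the proof of Proposition 1(iii), which contains every conclusion. Each contested atom has three possible patterns of tags, so only $3^k$ plans are needed.

It remains to find a cheapest relation realising a fixed plan in polynomial time. Every pair and every cycle lies within the rules of one atom, so the atoms can be treated separately. We leave uncontested atoms unchanged. A contested atom has at most two lines in the plan, each evaluated relative to its own set $S_{i-1}$.

- A line $-\partial q$ imposes nothing if no rule for $q$ is alive. Otherwise it requires an applicable *witness* $s\in R[\sim q]$, and forbids all pairs $(t,s)$ with $t\in R[q]$ alive.
- A line $+\partial q$ requires that the applicable rules for $q$ form a non-empty set that covers the alive rules for $\sim q$.

If a required rule does not exist, we reject the plan. Otherwise we try all choices of witnesses, at most $|R|^2$ of them, and for each we delete the forbidden pairs. These deletions are forced by the choice. If the atom has no positive line, nothing more is needed.

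If it has a line $+\partial q$, we apply Lemma 13(2) to the remaining relation. The only other line can be $-\partial{\sim}q$, which forbids pairs from $R[\sim q]$ to $R[q]$. The lemma adds pairs only in the opposite direction, so no forbidden pair is introduced. The result is therefore optimal for this choice of witnesses, and we keep the cheapest choice. ∎

The proof also handles two extensions proposed in [1]. For a set of goals, require them all to lie in $S_m$. For protected pairs, which may not be deleted, reject witnesses that forbid them and give them infinite capacity in the cuts.

### 5.2 Acyclic theories

Counting edits removes the advantage that revision and expansion have over contraction. Moreover, a small budget is no substitute for a small $k$.

**Theorem 15.** *On acyclic theories, each of the three budgeted problems has base $3^\gamma$. With the budget $B$ as parameter instead of $k$, each is $\mathrm{W[P]}$-complete.*

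*Proof.* The upper bound on the base follows as in Theorem 11, using the $3^k$ plans as candidates. By Lemma 4, both lower bounds need only be shown for expansion.

Take the code literals and the ternary circuit $\psi$ from the proof of Theorem 11, and again test the empty set directly. For $1\le j\le d$, form an instance with the rule $\langle\psi_j\rangle\Rightarrow p$, the empty relation, and $B=j$. Every proved code literal needs a new pair of its own, and $>_T$ costs exactly $|T|$. So the instance succeeds iff some consistent set of size $j$ satisfies $\psi$. Since $k=\lceil N/\log3\rceil$, the base is at least $3^\gamma$.

Deciding whether a circuit $C$ is satisfied by a set of exactly $j\ge1$ variables is $\mathrm{W[P]}$-complete with parameter $j$ [8]. It reduces to our problem by the same construction, with $C_j$ over the positive code literals in place of $\psi_j$. For membership, a change within the budget is specified by $O(B\log|D|)$ nondeterministic bits and verified in polynomial time, which places the problem in $\mathrm{W[P]}$ [8]. ∎

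### 5.3 Theories with cycles

In a theory with cycles, $\neg x$ may be refuted long before $x$ is proved. A budget can force both steps to use the same rule. We capture this effect in an auxiliary problem.

**Definition 16.** A *switch system* has a non-empty set $X$ of switches. Each switch has a *first event*, a *second event* and a non-empty list of *options*. An option is a pair $(\varphi,\chi)$ of monotone circuits whose variables are events of the system.

Given one option for each switch, a *run* is an ordering of all events such that, for each switch, the events preceding its first event satisfy $\varphi$, and the events preceding its second event satisfy both $\varphi$ and $\chi$. The system is *solvable* if some choice of options has a run.

**Lemma 17.** *Solvability of a switch system reduces in polynomial time to budgeted expansion with $k=3|X|$.*

*Proof.* Let $\Omega$ be the total number of options, $M=\Omega+1$ and $B=2M|X|+\Omega$. For each switch $x$ take atoms $x,a_x,b_x$ and the rules
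$$\Rightarrow a_x,\qquad \neg x\Rightarrow\neg a_x\ \ (M\text{ copies}),\qquad \Rightarrow b_x,\qquad x\Rightarrow\neg b_x.$$
The first event of $x$ has the *signals* $+\partial a_x$ and $-\partial\neg x$. The second has the signals $+\partial x$ and $-\partial b_x$.

For a circuit $\varphi$ over events, let $\varphi^+$ be the output atom of $\varphi$ written over the literals $a_x$ and $x$. Let $\varphi^-$ be the output atom of its dual written over the literals $\neg x$ and $b_x$. By Lemma 10, $\varphi^+$ is proved exactly when the positively signalled events satisfy $\varphi$. Likewise $\varphi^-$ is refuted exactly when the negatively signalled events do.

Let $\bot$ be an atom without rules. For each switch $x$, each of its options $\theta=(\varphi,\chi)$, and $1\le i\le M$, take the following rules, whose labels omit $x$:
$$r_\theta:\varphi^+\Rightarrow x,\qquad s_\theta:\chi^-\Rightarrow\neg x,\qquad m_i:\ \Rightarrow\neg x,$$
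$$r_{\theta,i}:\bot\Rightarrow x,\qquad s_{\theta,i}:\bot\Rightarrow\neg x.$$
The initial relation consists of the pairs
$$m_i>r_\theta,\qquad s_\theta>r_{\theta,i},\qquad r_{\theta,i}>s_{\theta,i},\qquad s_{\theta,i}>r_\theta,$$
and it is acyclic. Finally, $p$ has one rule, whose antecedents are all the atoms $x\in X$. There are no facts. Initially $m_1$ refutes $x$, so $p$ is refuted. The contested atoms are the $x$, $a_x$ and $b_x$.

*From a run to a relation.* For a switch with chosen option $\theta$, reverse the $M$ pairs $m_i>r_\theta$, and add $(r_\theta,s_{\theta'})$ for every other option $\theta'$ of that switch. The total cost is at most $B$. All new pairs leave $r_\theta$. The only rules that now reach $r_\theta$ are $s_\theta$, the $r_{\theta,i}$ and the $s_{\theta,i}$, and no new pair enters these. So the relation is acyclic.

We show along the run that both signals of every event are conclusions. At the first event of $x$, the rule $r_\theta$ is applicable and its superiors $s_{\theta,i}$ are discarded. This gives $-\partial\neg x$, and then $+\partial a_x$. At the second event, $r_\theta$ is applicable and $s_\theta$ is discarded, so every alive rule for $\neg x$ is inferior to $r_\theta$. This gives $+\partial x$, and then $-\partial b_x$. At the end $p$ is proved.

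*From a relation to a run.* Fix a proof of $+\partial p$ under a relation of cost at most $B$. For each switch $x$, consider the first line $+\partial x$. At that line the applicable rules for $x$ cover the alive rules for $\neg x$. The latter include all the $m_i$, so at least $M$ pairs have been added.

By Lemma 13(1), some applicable rule for $x$ is not reachable from any alive rule for $\neg x$. Since $\bot$ is never proved, this rule is some $r_\theta$, and we choose the option $\theta$ for $x$. All $M$ pairs $m_i>r_\theta$ have been deleted. This accounts for $2M|X|$ edits, so there are fewer than $M$ other edits in total. Three consequences follow for every $x$.

- For each $\theta'\ne\theta$, some pair $m_i>r_{\theta'}$ survives. The $m_i$ are always alive, so a line $-\partial\neg x$ requires $r_\theta$ to be applicable.
- One of the $M$ paths from $s_\theta$ to $r_\theta$, which share no pairs, survives. So $s_\theta$ is discarded at the first line $+\partial x$.
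- One of the $M$ rules for $\neg a_x$ is inferior to no rule. So a line $+\partial a_x$ must be preceded by $-\partial\neg x$.

Also, a line $-\partial b_x$ must be preceded by $+\partial x$, because the rule for $b_x$ is always alive.

Place the first event of $x$ at the earliest line that is $-\partial\neg x$ or $+\partial x$. Place its second event at the earliest line $+\partial x$, after the first event if the two lines coincide. No signal then appears before the line of its event. The rule $r_\theta$ is applicable at both events, and $s_\theta$ is discarded at the second. By Lemma 10, the earlier events satisfy the required circuits, so this ordering is a run. ∎

We next encode cliques. The saving of a factor $\log K$ arises because the moment at which an event occurs can carry about $\log K$ bits.

**Lemma 18.** *Given a simple graph $G$ with $n$ vertices and $2\le K\le n$, one can construct in polynomial time a system with $O(K\log n/\log K+K^2)$ switches that is solvable iff $G$ has a clique of size $K$.*

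*Proof.* Let $L=\lceil\log n/\log K\rceil$, and fix a surjection $\nu$ from $\mathbb Z_K^L$ onto the vertices. Its table has at most $Kn$ entries. There are three kinds of switches: items, tests and clock switches. The first event of the $\tau$-th clock switch is called *tick $\tau$*.

*Items.* There are $L$ registers with $6K$ items each. The items of a register are labelled by elements of $\mathbb Z_K$, each label being used six times. A set of items *spells* the vertex $\nu(\sigma_1,\dots,\sigma_L)$, where $\sigma_l$ is the sum of the labels of its members in register $l$. Every item has the options $t=1,\dots,K+1$, where option $t$ is
$$(\text{tick }t,\ \ \text{tick }2K+2-t).$$

*Tests.* For $1\le i<j\le K$ there is a test $(i,j)$, with one option $(\varphi,\chi)$ for each vertex $v$. Both circuits read the set of items whose first events have occurred. The circuit $\varphi$ is given by Lemma 9 for "the set spells $v$" and size $2Li$. The circuit $\chi$ is given by Lemma 9 for "the set spells a neighbour of $v$" and size $2Lj$.

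*Clock.* There are $2K+1$ clock switches, each with a single option whose second circuit is constantly true. Tick 1 is unconditional, and every other tick requires the preceding one. In addition, for $1\le i\le K$:

- tick $i+1$ requires the first event of each test $(i,j)$ and the second event of each test $(i',i)$;
- tick $2K+2-i$ requires the second events of at least $6KL-2Li$ items.

The number of switches is $6KL+\binom K2+2K+1$, which is within the stated bound.

*From a run to a clique.* For $1\le i\le K$, let $I_i$ be the set of items with chosen option $t\le i$, and let $v_i$ be the vertex it spells. The ticks occur in order. Before tick $2K+2-i$, only items with $t>i$ can have had their second event. Hence $|I_i|\le2Li$. Before tick $i+1$, only items of $I_i$ can have had their first event.

Let test $(i,j)$ have chosen the vertex $v$. Its first event precedes tick $i+1$, so a subset of $I_i$ satisfies $\varphi$. This subset has at least $2Li$ members. It therefore equals $I_i$ and has exactly that size, which gives $v=v_i$. The second event precedes tick $j+1$, and the same argument shows that $v_j$ is a neighbour of $v$. So $v_1,\dots,v_K$ form a clique.

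*From a clique to a run.* Let $v_1,\dots,v_K$ be a clique. For $i=1,\dots,K$, we give option $i$ to two unused items in every register, so that $I_i$ spells $v_i$. In a given register this requires two labels with a prescribed sum $\delta$. Fewer than $2K$ of its items have been used. A label with fewer than two unused items has at least five used ones, so there are fewer than $K/2$ such labels. Hence for some $a$, both $a$ and $\delta-a$ have two unused items, and the choice is possible.

The remaining items get option $K+1$, and test $(i,j)$ gets the option $v_i$. We order the events as follows.

1. For $i=1,\dots,K$: tick $i$, then the first events of the items with option $i$, then the test events required by tick $i+1$.
2. Tick $K+1$, then both events of the items with option $K+1$.
3. For $i=K,\dots,1$: tick $2K+2-i$, then the second events of the items with option $i$.
4. The second events of the clock switches.

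In round $i$ of step 1, the tests read exactly $I_i$, which has size $2Li$ and spells $v_i$. Their circuits are thus satisfied, and remain so by monotonicity. In round $i$ of step 3, the $6KL-2Li$ items with $t>i$ have already had their second events. So this is a run. ∎

**Theorem 19.** *For each budgeted problem, $K$-Clique on $n$-vertex graphs reduces in polynomial time to instances with $k=O(K\log n/\log K+K^2)$. Consequently:*

1. *an algorithm running in time $2^{O(k)}|D|^{O(1)}$ would solve $K$-Clique in time $2^{O(K^2)}n^{O(K/\log K)}$;*
2. *an algorithm running in time $2^{o(k\log k)}|D|^{O(1)}$ would solve $K$-Clique in time $n^{o(K)}$ for $K=\lceil\sqrt{\log n}\,\rceil$.*

*Proof.* The reduction is the composition of Lemmas 18, 17 and 4, and (1) follows by substitution. In (2) we have $k=O(K^3/\log K)$, so $k\log k=O(K^3)=O(K\log n)$. ∎

## 6 Related Work

The closest results are the NP-completeness theorem of [1] and its later presentations [2,3]. The canonical cases and the questions on minimal change, protected pairs and sets of literals all come from [1]. We know of no earlier classification like Theorem 7, and of no parameterised bounds for these problems.

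Preferences are also treated as unknowns in other formalisms. Inoue and Sakama [9] abduce priorities that yield an intended conclusion. Kim, Ordyniak and Szeider [10] identify tractable and hard classes of value-based argumentation, where the unknown is an ordering of values. Zaninotto, Yun, Oren and Vesic [11] give polynomial algorithms for finding preferences that induce a given labelling of an argumentation framework. Their task resembles realising a fixed plan in Theorem 14, where we additionally minimise the distance from a given relation. Alechina, Liu and Logan [12] study minimal change when the target is itself a preference rather than a derived literal.

Lagerkvist, Maizia and Schmidt [13] give a fine-grained analysis of propositional abduction. Bounds of that kind are usually conditioned on the exponential time hypothesis or its strong form. We use neither. A recent preprint [14] cites a $2^{o(n)}$-time algorithm for 3-SAT, which would refute both hypotheses. We have not examined that algorithm, and our theorems hold regardless of it. Stating tightness as an equivalence with circuit satisfiability follows Abrahamson, Downey and Fellows [7] and Lampis [15].

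Several techniques are borrowed. Lemma 9 is Berkowitz's construction for slice functions [6]. The paths in Theorem 7 adapt the hardness proof for paths avoiding forbidden pairs [16]. Storing logarithmically many bits in a position of an ordering is familiar from superexponential lower bounds [17,18]. Lemma 17 shows how the budget and the acyclicity of the superiority relation make this possible in Defeasible Logic.

## 7 Conclusions and further work

The canonical cases are all NP-complete, but they differ on closer inspection. Contraction is hard on a class where the other two are polynomial. Its base equals theirs raised to the power $\log3$. Once edits are counted, the three cases have the same base on acyclic theories. Cycles do not affect the base for the existence of a change, but they rule out a single-exponential algorithm for the cheapest change unless Clique has the faster algorithm described in Theorem 19.

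Three questions remain. The first is whether that last lower bound follows from $\mathrm{FPT}\ne\mathrm{W[1]}$ alone. The second concerns minimal change when preferences may relate non-conflicting rules, since cycles can then involve several atoms and the decomposition in Theorem 14 no longer applies. The third is whether the same bases hold in the ambiguity propagating variants of the logic.

## References

1. G. Governatori, F. Olivieri, S. Scannapieco, M. Cristani. Revision of defeasible logic preferences. arXiv:1206.5833, 2012.
2. G. Governatori, F. Olivieri, S. Scannapieco, M. Cristani. The hardness of revising defeasible preferences. RuleML, 2014.
3. G. Governatori, F. Olivieri, M. Cristani, S. Scannapieco. Revision of defeasible preferences. *International Journal of Approximate Reasoning* 104, 2019.
4. G. Antoniou, D. Billington, G. Governatori, M. J. Maher. Representation results for defeasible logic. *ACM Transactions on Computational Logic* 2, 2001.
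5. G. Antoniou, D. Billington, G. Governatori, M. J. Maher. Embedding defeasible logic into logic programming. *Theory and Practice of Logic Programming* 6, 2006.
6. S. J. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.
7. K. A. Abrahamson, R. G. Downey, M. R. Fellows. Fixed-parameter tractability and completeness IV: On completeness for W[P] and PSPACE analogues. *Annals of Pure and Applied Logic* 73, 1995.
8. J. Flum, M. Grohe. *Parameterized Complexity Theory*. Springer, 2006.
9. K. Inoue, C. Sakama. Abducing priorities to derive intended conclusions. IJCAI, 1999.
10. E. J. Kim, S. Ordyniak, S. Szeider. Algorithms and complexity results for persuasive argumentation. arXiv:1104.4290, 2011.
11. A. Zaninotto, B. Yun, N. Oren, S. Vesic. On the existence of an inverse solution for preference-based reductions in argumentation. arXiv:2604.22958, 2026.
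12. N. Alechina, F. Liu, B. Logan. Efficient minimal preference change. *Journal of Logic and Computation* 28, 2018.
13. V. Lagerkvist, M. Maizia, J. Schmidt. A fine-grained complexity view on propositional abduction: algorithms and lower bounds. arXiv:2505.10201, 2025.
14. *Subexponential algorithms for vertex-ordering problems*. Preprint, arXiv:2612.48266.
15. M. Lampis. Circuits and backdoors: five shades of the SETH. Preprint, 2024.
16. H. N. Gabow, S. N. Maheshwari, L. J. Osterweil. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering* 2, 1976.
17. D. Lokshtanov, D. Marx, S. Saurabh. Slightly superexponential parameterized problems. arXiv:1902.08723.
18. E. J. Kim, D. Gonçalves. On exact algorithms for permutation CSP. arXiv:1203.2801, 2012.
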